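# Robust Inference for Gaussian Multiple Predictive Regressions: Spectral Degrees of Freedom and the Largest Spurious Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far persistent and endogenous predictors can enlarge the least squares test statistic for predictability. For Gaussian white-noise errors and Gaussian predictors with stationary first differences, the enlargement can be bounded from the regressor matrix alone. Let $h(\omega)$ be the leverage of frequency $\omega$ and put $\hat\nu=T\{1-\exp\int\log(1-h)\}$. Under the null, with prescribed probability, $TR^2$ is at most a constant multiple of $\hat\nu$, whatever the sample size and the dynamics. With $k$ regressors and $\hat\nu$ much larger than $k\log k$, the multiple is $1+o(1)$ and cannot be improved.

We then obtain two worst-case laws. With an intercept and $K\to\infty$ useless predictors, the largest null quantile of $R^2$ is asymptotic to $1-\exp(-K^2/T)$. The basic homoskedastic IVX joint test has the same worst case for every instrument root in $[0,1)$. For Gaussian AR(1) predictors with roots in $[-1,1]$, arbitrary initial values and innovation condition number at most $\kappa$, the exact order is $\min\{1,K\min(K,\log e\kappa)/T\}$.

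## 1 Introduction

Return predictors are usually persistent, and their innovations are correlated with returns. Least squares then finds too much predictability (Stambaugh, 1999), a concern that is prominent for bond risk premia (Bauer and Hamilton, 2018). The IVX test (Phillips and Magdalinos, 2009; Kostakis et al., 2015) restores a chi-square limit, but finite-sample distortions remain (Hosseinkouchack and Demetrescu, 2021).

Liao, Li and Fan (2024) draw attention to a **variance enlargement effect** (VEE) that accumulates as predictors are added. They analyze it by a higher-order expansion for a fixed number of predictors and a fixed model. An expansion of this kind cannot say how large the accumulated effect may become, what drives it, or whether a given data set is exposed to it.

This paper answers these three questions for the least squares statistic in Gaussian models, and finds the worst case for the basic IVX joint statistic. We use the term VEE for the whole enlargement of a joint statistic over its nominal degrees of freedom.

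### 1.1 Main Results and Contributions

The errors are Gaussian white noise throughout. In the first three results, the predictors are Gaussian with stationary first differences.

1. **An observable bound.** The number $\hat\nu$ depends only on the column space of the $k$ regressors. With probability $1-\alpha$ under the null, $TR^2\le(1+\varepsilon)\hat\nu+C\min(\hat\nu,k\log k)$, where $C$ depends only on $\varepsilon$ and $\alpha$ (Theorem 2). No root, endogeneity parameter or Gram determinant appears.
2. **Sharpness.** Take any nonrandom controls whose spectral degrees of freedom greatly exceed their number. One added useless predictor can raise $TR^2$ to $(1-\varepsilon)\hat\nu$ (Theorem 1).
3. **The exact worst case.** The textbook spurious fit $K/T$ becomes $1-\exp(-K^2/T)$ as $K\to\infty$. IVX filtering leaves this worst case unchanged (Theorem 3).
4. **The role of collinearity.** For nonexplosive AR(1) predictors, the worst enlargement factor has order $\min(K,\log e\kappa,T/K)$ (Theorem 4). It is unbounded only if the innovations become nearly collinear.

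### 1.2 Brief Literature Review

Chan and Wei (1988) derive least squares limits for fixed unstable autoregressions. Abadir et al. (1999) show that bias grows with the dimension of a nonstationary system. Phillips (2002) shows that unit root statistics diverge as deterministic trends are added.

The closest econometric work is Mikusheva and Sølvsten (2024). Under one-period feedback they express the least squares bias through the lower trace of the residual projection, and they extend their analysis to finitely many periods. Up to sign and scale, that trace is the first Fourier coefficient of our $h$. We allow linear feedback of unlimited length, and the relevant quantity becomes a logarithmic integral. The function $h$ is a finite-sample relative of the regression spectrum of Grenander and Rosenblatt (1957).

General self-normalized bounds contain the logarithm of an eigenvalue or determinant of the Gram matrix (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011). So does the bound of Simchowitz et al. (2018) for nonexplosive autoregressions. In the diagonalizable case, their complexity term is the dimension times the logarithm of the product of dimension and a condition number. For arbitrary adapted regressors in dimension above one, Chen et al. (2026) prove that no nontrivial scale-invariant bound exists. Theorem 2 is invariant under all nonsingular linear transformations of the predictors. It uses Gaussianity and time invariance to obtain this.

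Our proofs adapt several known devices. We combine the method of mixtures (de la Peña et al., 2004) with the data-dependent prior of Zellner (1986). We count zeros along rotations of independent Gaussian copies, as Kane (2011) does. We also use the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001) and products of polynomials with prescribed zeros. The latter idea is due to Halász and was used by Kós and Denisov; see Erdélyi (2016).

Section 2 defines $\hat\nu$ and explains the enlargement. Section 3 gives the robust test, Section 4 the worst-case laws, and Section 5 concludes. The Appendix contains all proofs.

We write $\int$ for $\int_{-\pi}^{\pi}d\omega/2\pi$ and $|E|$ for the corresponding measure. Unit white noise has spectral density one. $L$ is the lag operator and $e_\omega=(e^{i\omega},\dots,e^{iT\omega})^\top$. Unless stated otherwise, $C$ is an absolute constant whose value may change.

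## 2 The Least Squares Test and Spectral Leverage

Consider
$$y_t=w_t^\top\gamma+x_{t-1}^\top\beta+u_t,\qquad t=1,\dots,T. \tag{1}$$
Here $x_t$ has dimension $K$, and the nonrandom $q$-vector $w_t$ includes a constant. Let $W$ and $X$ be the regressor matrices. We take $(W,X)$ to have rank $k=q+K<T$ almost surely.

**Assumption 1.** The process $(u_t,\Delta x_t)_{t\in\mathbb Z}$ is centered, stationary and Gaussian. Each $u_t$ has variance $\sigma^2>0$ and is independent of $\{u_s,\Delta x_s:s<t\}$. The level $x_0$ is arbitrary.

**Remark 1.** This covers stationary predictors with roots arbitrarily near one, exact unit roots, fractional integration of order below $3/2$, and cointegration. It does not cover a stable autoregression started away from its stationary law. Section 4.2 treats that case.

Let $M_W$ and $M$ be the residual projections for $W$ and $(W,X)$. The statistic for $H_0:\beta=0$ is
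$$R^2=1-\|My\|^2/\|M_Wy\|^2 .$$
The Wald, $F$ and likelihood ratio statistics are increasing functions of it. Define the **spectral leverage** and the **spectral degrees of freedom** by
$$h(\omega)=1-\frac{\|Me_\omega\|^2}{T},\qquad \hat\nu=\nu(M)=T\Big\{1-\exp\int\log(1-h)\Big\}. \tag{2}$$
The usual count is $k=T\{1-\int(1-h)\}$. Thus (2) replaces an arithmetic mean by a geometric mean.

**Proposition 1.** *Let $M$ be the residual projection of any $T\times k$ matrix of rank $k<T$.*

*(a) $k\le\nu(M)\le Ck^2$.*

*(b) If $k\to\infty$ and $k/T\to0$, then $\nu(M)\le T\{1-e^{-(1+o(1))k^2/T}\}$ uniformly in $M$.*

*(c) For the regressors $1,t,\dots,t^{k-1}$, we have $\nu(M)\ge T(1-e^{-k^2/T})$.*

### 2.1 The Source of the VEE

A predictor built from past errors turns $u_t$ into $g(L)u_t$ with $g(0)=1$. Such a filter satisfies $\int\log|g|\ge0$. It can therefore damp most frequencies only by amplifying others (Bode, 1945). If the remaining regressors absorb the amplified band, only the damping appears in the residuals. The next theorem shows that $\hat\nu$ measures the attainable gain.

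**Theorem 1.** *For $\varepsilon,\alpha\in(0,1)$ there is $C=C(\varepsilon,\alpha)$ with the following property. For every $T$ and $W$ with $\nu(M_W)\ge Cq$, some single stationary predictor satisfies Assumption 1 and, under $H_0$,*
$$P\{TR^2\ge(1-\varepsilon)\hat\nu\}\ge1-\alpha .$$
*Here $\hat\nu\ge\nu(M_W)$ is computed from all the regressors.*

Only one coefficient is tested in Theorem 1, so the enlargement also affects marginal $t$-tests.

## 3 The Robust Test

In general the regressors are random, all of them may be endogenous, and least squares selects their combination after seeing the errors. Our main theorem shows that $\hat\nu$ still bounds the outcome.

**Theorem 2.** *For $\varepsilon,\alpha\in(0,1)$ there is $C=C(\varepsilon,\alpha)$ such that, under Assumption 1 and $H_0$,*
$$P\{TR^2>\hat c\}\le\alpha,\qquad \hat c=(1+\varepsilon)\hat\nu+C\min(\hat\nu,k\log k). \tag{3}$$

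The critical value does not depend on $y$. Applying the theorem to $y-X\beta$ gives the following procedure.

**Algorithm 1.**

1. Compute the least squares estimate $\hat\beta$ and an orthonormal basis $o_1,\dots,o_k$ of the regressors.
2. Form $h(\omega)=T^{-1}\sum_j|o_j^\top e_\omega|^2$, and then $\hat\nu$ and $\hat c$.
3. If $\hat c<T$, report
$$\Big\{b:\ \|M_WX(b-\hat\beta)\|^2\le\frac{\hat c}{T-\hat c}\|My\|^2\Big\}.$$
Otherwise report $\mathbb R^K$.
4. Reject a joint, marginal or one-sided hypothesis if no point of this set satisfies it.

Under Assumption 1, the set has coverage at least $1-\alpha$ in every sample size. For fixed $k$, Proposition 1(a) bounds $\hat c$. The set is then the usual ellipsoid enlarged by an asymptotically bounded factor, so it retains the least squares rate.

**Remark 2.** Theorem 1 and Proposition 1(c) show that the leading coefficient in (3) cannot be taken below one. The constant $C$ produced by the proof is very large. Thus (3) identifies the statistic on which a correction should depend, but it is not a calibrated critical value for applications.

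## 4 The Worst-Case VEE

In this section $w_t=1$.

### 4.1 Unrestricted Dynamics and IVX

The IVX instrument is $z_t=\rho_zz_{t-1}+\Delta x_t$, with $z_0=0$ and $0\le\rho_z<1$. Let $R_z^2$ come from regressing $y_t$ on $(1,z_{t-1})$. With demeaned instruments and a homoskedastic variance estimated under the null, the IVX Wald statistic for $\beta=0$ reduces to $TR_z^2$.

**Theorem 3.** *Fix $\alpha\in(0,1)$. Let $r_\alpha(K,T)$ be the supremum, over all models satisfying Assumption 1 and $H_0$, of the $(1-\alpha)$-quantile of $R^2$. As $K\to\infty$, uniformly in $T\ge K+3$,*
$$r_\alpha(K,T)=(1+o(1))\big(1-e^{-K^2/T}\big).$$
*Stationary predictors suffice for the lower bound. The same formula holds for $R_z^2$ under Assumption 1, uniformly in $\rho_z$.*

So useless predictors can explain almost all of a white-noise return once $K$ is much larger than $\sqrt T$. Also, over Assumption 1, the size of this IVX test with chi-square critical values tends to one as $K\to\infty$, uniformly in $T\ge K^2$. This is compatible with pointwise IVX asymptotics, because the least favorable model changes with $T$. We make no claim about the corrected statistic of Liao et al. (2024).

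### 4.2 Autoregressive Predictors

The standard predictive regression model has more structure.

**Assumption 2.** We have $x_{i,t}=\rho_ix_{i,t-1}+v_{i,t}$, with $\rho_i\in[-1,1]$ and arbitrary $x_0$. The process $(u_t,v_t)$ is centered, stationary and Gaussian. Each $u_t$ has positive variance and is independent of the past of that process. After rescaling each predictor by a constant, $v_t$ has a spectral density matrix with all eigenvalues in $[1,\kappa]$.

For i.i.d. innovations, $\kappa$ bounds the condition number of their rescaled covariance matrix.

**Theorem 4.** *Fix $\alpha\in(0,1/2]$. For $K\ge1$, $T\ge K+2$ and $\kappa\ge1$, the supremum of the $(1-\alpha)$-quantile of $R^2$ under Assumption 2 and $H_0$ is of order*
$$\min\Big\{1,\ \frac{K\min(K,\log e\kappa)}{T}\Big\},$$
*with constants depending only on $\alpha$. The lower bound holds with stationary predictors, i.i.d. innovations and roots in $[0,1)$.*

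**Remark 3.** With bounded $\kappa$, no number of predictors and no configuration of roots enlarges the statistic by more than a constant factor. The distinction matters for forward rates, whose innovations are close to collinear. The extreme order $K^2$, however, requires $\kappa$ to be exponential in $K$.

## 5 Conclusion

In Gaussian predictive regressions with stationary differences, spurious fit is controlled by the geometric mean of one minus the spectral leverage. This yields a finite-sample valid test, the worst-case law $1-\exp(-K^2/T)$ and, by a related argument, a logarithmic collinearity law for AR(1) predictors. The paper is theoretical and contains no simulations or empirical work. Practical constants, conditional heteroskedasticity and overlapping returns remain open.

## Appendix A Proofs

Take $\sigma=1$ and, under $H_0$, $y=u$. For symmetric $0\le H\le I$, put $\eta_H(\omega)=e_\omega^*He_\omega/T$. Then $T\int(1-\eta_H)=\operatorname{tr}(I-H)$. Hence $E=\{\eta_H<1/2\}$ satisfies
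$$T|E|\le2\operatorname{tr}(I-H),\qquad -T\int_{E^c}\log\eta_H\le2\operatorname{tr}(I-H). \tag{A1}$$
Write $\mathcal D(M)=-T\int\log\eta_M$, so that $\nu(M)=T(1-e^{-\mathcal D(M)/T})$. If an auxiliary Gaussian design is rank deficient, we delete redundant columns. A fixed subset of columns is almost surely a basis, because each minor vanishes with probability zero or one.

We use four published facts.

**(F1)** The one-step prediction variance of a stationary process is $\exp\int\log S$, where $S$ is the density of the absolutely continuous part of its spectrum (Kolmogorov–Szegő; see Simon, 2005).

**(F2)** If $p$ is a vector of polynomials of degree at most $m$ in Gaussian variables, then $(\mathbb E\|p\|^2)^{1/2}\le3^m\mathbb E\|p\|$. This follows from the hypercontractive bound $\|p_i\|_4\le3^{m/2}\|p_i\|_2$ (Janson, 1997) and the inequalities of Minkowski and Hölder.

**(F3)** Over polynomials $p$ of degree at most $n$ with $p(0)=1$,
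$$\min\int|(1-z)^jp(z)|^2=s_{j,n}^2=\prod_{i=1}^j\frac{n+j+i}{n+i},\qquad z=e^{i\omega}.$$
This is a ratio of the Toeplitz determinants in Böttcher and Silbermann (1985). The minimizer has no zeros in the closed unit disc, and $s_{j,n}^2/|p|^2$ has the same Fourier coefficients of order at most $n$ as $|1-z|^{2j}$ (Simon, 2005).

**(F4)** Let $\varphi$ map an $n$-manifold smoothly into the unit sphere of $\mathbb R^T$, and let $\Omega$ be an $n\times T$ standard Gaussian matrix. The volume of $\varphi$, with multiplicity, is $\frac12\operatorname{vol}(S^n)$ times the expected number of nondegenerate zeros of $\Omega\varphi$ (Edelman and Kostlan, 1995). A system of $m+K-1$ bilinear equations on $\mathbb P^m\times\mathbb P^{K-1}$ has at most $\binom{m+K-1}{m}$ isolated solutions (Morgan and Sommese, 1987).

### Proof of Proposition 1

Jensen's inequality gives $\nu\ge k$. For the upper bounds we may assume $N=\lfloor T/(k+1)\rfloor\ge2$, since $\nu\le T$. Put $\eta=\eta_M$ and $E=\{\eta<1/2\}$. By (A1), $|E|\le2/N$, and $E^c$ contributes at most $2k$ to $\mathcal D(M)$.

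*Reduction to exponentials.* For $\epsilon>0$, each vector $a_\omega=e_\omega/\sqrt{T(\eta(\omega)+\epsilon)}$ lies within distance one of the $k$-dimensional complex range of $I-M$. Choose $\omega_1,\dots,\omega_k$ to maximize the volume spanned by the $a_{\omega_l}$, and add any $a_\omega$.

Some combination of these $k+1$ vectors with a unit coefficient vector has norm at most $\sqrt{k+1}$. So one of them lies within $k+1$ of the span of the others. That distance is a ratio of volumes, and by maximality it is smallest for $a_\omega$. Thus
$$\eta'\le(k+1)^2(\eta+\epsilon),$$
where $\eta'$ corresponds to the projection off $e_{\omega_1},\dots,e_{\omega_k}$.

Suppose $\Phi$ has degree at most $kN$, vanishes at every $z_l=e^{i\omega_l}$, and satisfies $|\Phi|\le1$ on the circle. The polynomial $\Phi(z)\sum_{s<N}(ze^{-i\omega})^s$ has degree below $T$ and squared $L^2$ norm at most $N$, and it vanishes at every $z_l$. Cauchy–Schwarz gives $\eta'(\omega)\ge(N/T)|\Phi(e^{i\omega})|^2$. Therefore
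$$-T\int_E\log(\eta+\epsilon)\le-T\int_E\log|\Phi|^2+Ck\log(k+1). \tag{A2}$$
The bounds below are uniform in the $z_l$, so we can let $\epsilon\downarrow0$.

*Part (a).* With $n=\lfloor N/2\rfloor+1$, the function
$$f(\omega)=1-\frac{\sin^2(n\omega/2)}{n^2\sin^2(\omega/2)}$$
is the modulus of a polynomial of degree at most $N$. It vanishes at zero, lies in $[0,1]$, and obeys $-\log f(\omega)\le C\psi(N\omega)$ on $[-\pi,\pi]$, where $\psi(s)=\log(1+s^{-2})$. Use one translate for each $z_l$. Then $-\int\log|\Phi|^2\le Ck/N$, and $\nu\le\mathcal D\le Ck^2$.

*Part (b).* Fix $j\ge2$ and put $\delta=1/(j^2N)$. Split the circle into arcs with lengths in $[\delta/2,\delta]$. In each arc form as many groups of $j$ points as possible.

Consider one group, rotated so that $|z_l-1|\le\delta$. Take $p$ from (F3) with $n=j(N-1)$, and put $\Phi_0=(1-z)^jp$. Since $N\to\infty$, we have $s_{j,n}^2-1=(1+o(1))j/N$. Since $\Phi_0(0)=1$, we have $\int\log|\Phi_0|\ge0$, and
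$$\|\Phi_0\|_\infty\le1+\sqrt{jN(s_{j,n}^2-1)}\le3j,\qquad
-\int_E\log|\Phi_0|^2\le\int_{E^c}(|\Phi_0|^2-1)\le s_{j,n}^2-1+|E|.$$

Let $\Phi_1=p\prod_l(z_l-z)$, with the product over the group. By Bernstein's inequality, removing a factor $1-z$ from a polynomial of degree at most $jN$ multiplies its supremum by at most $jN$. Expanding $z_l-z=(1-z)+(z_l-1)$ gives $\|\Phi_1\|_\infty\le(1+\delta jN)^j3j\le9j$. Also $|\Phi_0/\Phi_1|\le\prod_l(1+\delta/|z-z_l|)$ and $\int\log^2(1+\delta/|z-z_l|)\le C\delta$. By Cauchy–Schwarz,
$$-\int_E\log\Big|\frac{\Phi_1}{9j}\Big|^2\le\frac{(1+o(1))j+C\log j}{N}.$$
Use this factor for each of the at most $k/j$ groups.

Use translates of $f$ for the ungrouped points. At most $Cj^3$ of these lie in any arc of length $1/N$. With circular distances,
$$\int\psi(N|\omega-\omega_l|)\,\psi(N|\omega-\omega_{l'}|)\le\frac{C}{N(1+N^2|\omega_l-\omega_{l'}|^2)}.$$
So the sum of their $\psi$-terms has squared $L^2$ norm at most $Cj^3k/N$. Its integral over $E$ is at most $C\sqrt{j^3k}/N=o(k/N)$. Now (A2) gives $\mathcal D\le k^2\{1+o(1)+C(\log j)/j\}$. Let $j\to\infty$.

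*Part (c).* Put $n=T-k$. The range of $M$ consists of the coefficient vectors of the polynomials $\Phi=(1-z)^kp_1$ with $\deg p_1<n$. Let $\Phi_0=(1-z)^kp$ be extremal in (F3). That fact gives $\int|\Phi/\Phi_0|^2=\int|\Phi|^2/s_{k,n}^2$. Sum over an orthonormal basis and use $\int\log|\Phi_0|=0$ and Jensen's inequality:
$$\exp\int\log\eta\le\int\frac{\eta}{|\Phi_0|^2}=\frac{1-k/T}{s_{k,n}^2}.$$
Finally,
$$\log s_{k,n}^2=\sum_{i=1}^k\log\frac{T+i}{T+1-i}\ge\frac{k^2}{T+1/2}\ge\frac{k^2-k}{T}.\qquad\blacksquare$$

### Proof of Theorem 1

Put $\eta=\eta_{M_W}$ and $\nu=\nu(M_W)$. By the Fejér–Riesz theorem, $\eta+\epsilon=g_\epsilon|p|^2$. Here $p$ is a real polynomial without zeros in the closed disc, $p(0)=1$, and $g_\epsilon\downarrow1-\nu/T$ as $\epsilon\downarrow0$. Let $r_t$ be the stationary solution of $p(L)r_t=u_t$, and define $x_{t-1}=u_t-r_t$. This depends only on errors before time $t$.

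Let $F=M_W(u-r)$ have covariance $\Gamma$, and put $\mu=\operatorname{tr}\Gamma$. The spectral density of $r$ is $g_\epsilon/(\eta+\epsilon)$, so $\mathbb E\|M_Wr\|^2\le Tg_\epsilon$. For small $\epsilon$, frequencies with $\eta\ge1/2$ contribute at most $2I$ to the covariance of $M_Wr$. The others contribute a matrix of trace at most $2q$. Hence $\|\Gamma\|\le Cq$. Moreover,
$$\mu=T\int\eta|1-1/p|^2=T\Big(\int\eta+\epsilon-g_\epsilon\Big)-T\epsilon\int|1-1/p|^2\longrightarrow\nu-q,$$
because $\int\epsilon/(\eta+\epsilon)\to0$.

Fix $\epsilon$ so small that $\nu/2\le\mu\le\nu$ and $Tg_\epsilon\le T-\nu+q$. The explained sum of squares is at least
$$2u^\top F-\|F\|^2=\|M_Wu\|^2-\|M_Wr\|^2 .$$
This has mean at least $\nu-2q$ and variance at most $C(1+\|\Gamma\|)\mu\le Cq\nu$. Since $T\ge\nu$, Chebyshev's inequality gives $TR^2\ge(1-\varepsilon/2)\nu$ with probability $1-\alpha/2$ when $\nu/q$ is large.

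It remains to compare $\hat\nu$ with $\nu$. Let $v_\omega=M_We_\omega/\|M_We_\omega\|$, and let $F^\perp$ be the part of $F$ orthogonal to its real and imaginary parts. Then
$$\log(\eta/\eta_M)\le|v_\omega^*F|^2/\|F^\perp\|^2 .$$
When $\mu/\|\Gamma\|$ is large, $\mathbb Ee^{-s\|F^\perp\|^2}\le(1+2s\|\Gamma\|)^{-\mu/(4\|\Gamma\|)}$. Integrating against $s\,ds$ gives $\mathbb E\|F^\perp\|^{-4}\le C/\mu^2$. Cauchy–Schwarz and (A1) now yield
$$\mathbb E(\hat\nu-\nu)\le\frac{CT}{\mu}\int v_\omega^*\Gamma v_\omega\le\frac C\mu(2\mu+2q\|\Gamma\|)\le Cq .$$
Markov's inequality finishes the proof. ∎

### Three lemmas

Let $F_\theta=M_WX\theta$. It is centered Gaussian, jointly with $u$, because $M_W$ removes $x_0$. Denote its covariance by $\Gamma_\theta$. Put $Q=\|(M_W-M)u\|^2$, so that $R^2=Q/\|M_Wu\|^2$. Let $\Pi$ be the random measure $N(0,(X^\top M_WX)^{-1})$ on $\mathbb R^K$.

For $b,c\ge1$, define the nonrandom quantities
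$$H_\theta=(I+b\Gamma_\theta)^{-1}M_W,\qquad \tau_\theta=\mathbb Eu^\top H_\theta F_\theta,\qquad \mu_\theta=\mathbb EF_\theta^\top H_\theta F_\theta,$$
$$n_\theta=\operatorname{tr}(I-H_\theta)=q+b\mu_\theta,\qquad G_\theta(c)=2c\tau_\theta-c^2\mu_\theta .$$

Let $r_t=u_t-c\theta^\top x_{t-1}$. Let $S_r$ be the density of the absolutely continuous spectrum of $\Delta r_t$, divided by $|1-e^{i\omega}|^2$. The prediction variance of $\Delta r_t$ is at least one. Since $H_\theta$ annihilates constants, (F1) gives
$$\int\log S_r\ge0,\qquad T-n_\theta-G_\theta(c)=\mathbb Er^\top H_\theta r\ge T\int\eta_{H_\theta}S_r . \tag{A3}$$

The first lemma reduces the random fit $Q$ to the nonrandom gains $G_\theta$.

**Lemma 1.** *Let $\delta\in(0,1]$, $a=1+4/\delta$, $b=1+4a$, $\ell\ge1$, $\varrho^2\ge25a^2k$ and $c^2\ge21a^2\ell$. Let $\mathcal G$ be the event that every $\theta$ with $\|F_\theta\|^2\le2\varrho^2$ belongs to*
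$$\Theta=\{\theta:G_\theta(c)\le(1-\delta)c^2\varrho^2+\ell b\mu_\theta\}.$$
*Then $P(\mathcal G,\ Q\ge c^2\varrho^2)\le e^{-\varrho^2}$.*

*Proof.* Put $Z_{\theta,b}=\mathbb Ee^{-b\|F_\theta\|^2/2}$. Let $\mathbb E_{\theta,b}$ denote expectation under the Gaussian law tilted by this factor. The measure $\Pi$ has density $(2\pi)^{-K/2}De^{-\|F_\theta\|^2/2}$, where $D=\det(X^\top M_WX)^{1/2}$. By Cauchy–Binet, $D$ is the norm of a polynomial vector of degree $K$. For any random $V_\theta\ge0$, Cauchy–Schwarz and (F2) give
$$\mathbb E_{\theta,1}DV_\theta\le3^K(\mathbb E_{\theta,1}D)(\mathbb E_{\theta,1}V_\theta^2)^{1/2}.$$
Multiply by $(2\pi)^{-K/2}Z_{\theta,1}$ and integrate. Since $\Pi$ has mass one,
$$\mathbb E\int_\Theta V_\theta\,d\Pi\le3^K\sup_{\theta\in\Theta}(\mathbb E_{\theta,1}V_\theta^2)^{1/2}. \tag{A4}$$

Take $V_\theta=\exp(su^\top F_\theta-a\|F_\theta\|^2)$ with $s=2(a-1)/c$. Then
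$$\mathbb E_{\theta,1}V_\theta^2=(Z_{\theta,b}/Z_{\theta,1})\,\mathbb E_{\theta,b}e^{2su^\top F_\theta}.$$
Summing over the eigenvalues of $\Gamma_\theta$,
$$\log\frac{Z_{\theta,b}}{Z_{\theta,1}}=-\frac12\sum\log\frac{1+b\lambda}{1+\lambda}\le-\frac{b-1}{2}\sum\frac{\lambda}{1+b\lambda}=-2a\mu_\theta .$$

Write $u=U\xi$ and $F_\theta=A\xi$ with $\xi$ standard Gaussian. Under $\mathbb E_{\theta,b}$, $\xi$ has covariance $(I+bA^\top A)^{-1}$. In standardized coordinates, $u^\top F_\theta$ is a quadratic form with trace $\tau_\theta$, operator norm at most $b^{-1/2}$, and squared Frobenius norm at most $\mu_\theta$. Since $2s/\sqrt b\le1/4$,
$$\log\mathbb E_{\theta,b}e^{2su^\top F_\theta}\le2s\tau_\theta+8s^2\mu_\theta .$$
For $\theta\in\Theta$ it follows that
$$\tfrac12\log\mathbb E_{\theta,1}V_\theta^2\le(a-1)(1-\delta)\varrho^2+\mu_\theta\Big(\frac{a\ell b+16a^2}{c^2}-1\Big)\le(a-5)\varrho^2 .$$

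Under $\Pi$, the vector $F_\theta$ is standard Gaussian in the range of $M_WX$. Restrict its coordinate along the fitted vector to $[\varrho,\varrho+1]$, and the squared norm of the rest to at most $2K$. This set has $\Pi$-measure at least $e^{-\varrho^2}$. On $\mathcal G\cap\{Q\ge c^2\varrho^2\}$ it lies in $\Theta$, and on it
$$\log V_\theta\ge(a-2)\varrho^2-a(2\varrho+1+2K).$$
By (A4), that event has probability at most $3^K\exp\{-2\varrho^2+a(2\varrho+1+2K)\}\le e^{-\varrho^2}$. ∎

The second lemma says that the observed regressors absorb most of the variance of every combination whose realized size is small.

**Lemma 2.** *With probability at least $1-\alpha$, for all $\theta$ and all $m\le k$, the $m$th largest eigenvalue satisfies*
$$\lambda_m(M\Gamma_\theta M)\le C\alpha^{-2}k^2m^{-3}\|F_\theta\|^2 .$$

*Proof.* Let $X_0=M_WX$, and let $X_1,\dots,X_m$ be independent copies. Put $Y_\theta=(X_1\theta,\dots,X_m\theta)$ and
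$$J=\mathbb E\Big[\int\det(Y_\theta^\top MY_\theta)^{1/2}d\Pi(\theta)\,\Big|\,X_0\Big].$$

Consider $\Phi(s,\theta)=\sum_is_iX_i\theta$ on $S^m\times\mathbb R^K$. Apply (F4) to $\Phi/\|\Phi\|$ on the part of $S^m\times S^{K-1}$ where $\Phi\ne0$. Each projective solution has four lifts, so the volume is at most $2\binom{m+K-1}{m}\operatorname{vol}(S^{m+K-1})$. In polar coordinates this reads
$$\iint\operatorname{Jac}\Phi\;e^{-\|\Phi\|^2/2}\,d\theta\,ds\le2\binom{m+K-1}{m}(2\pi)^{(m+K)/2}.$$
At $s=(1,0,\dots,0)$ the Jacobian is $D\det(Y_\theta^\top MY_\theta)^{1/2}$. By rotation invariance of $(X_0,\dots,X_m)$, the left side has expectation $\operatorname{vol}(S^m)(2\pi)^{K/2}\mathbb EJ$. Hence
$$\mathbb EJ\le\binom{m+K-1}{m}g_m,\qquad g_m=\frac{2(2\pi)^{m/2}}{\operatorname{vol}(S^m)}=\frac{2^{m/2}\Gamma(\frac{m+1}2)}{\sqrt\pi}.$$
The number $g_m$ is also the mean absolute determinant of an $m\times m$ standard Gaussian matrix.

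Let $p$ be a homogeneous polynomial vector of degree $m$, let $\zeta$ be standard Gaussian, and let $v$ be a unit vector. Projection on the $m$th Hermite polynomial of $v^\top\zeta$ gives $\mathbb E\|p(\zeta)\|^2\ge m!\|p(v)\|^2$. Apply this and (F2) to the $m\times m$ minors of $MY_\theta$ under $\Pi$. For every $\theta$ with $\|F_\theta\|=1$,
$$J\ge3^{-m}\sqrt{m!}\;\mathbb E[\det(Y_\theta^\top MY_\theta)^{1/2}\mid X_0]\ge3^{-m}\sqrt{m!}\;g_m\,\lambda_m(M\Gamma_\theta M)^{m/2}.$$
The last step projects $MY_\theta$ on the top $m$ eigenvectors. Thus
$$\mathbb E\sup_{\|F_\theta\|=1}\lambda_m^{m/2}\le(Ckm^{-3/2})^m .$$
Apply Markov's inequality at level $\alpha2^{-m}$ and sum over $m$. ∎

The third lemma is deterministic. Put $\mathcal J=T\int\min(\log k,-\log\eta_M)$.

**Lemma 3.** *Fix $\theta$ and a realization of $M$. If $c^2\lambda_m(M\Gamma_\theta M)\le\Lambda(k/m)^3$ for all $m\le k$, then*
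$$G_\theta(c)\le\nu(M)+6\mathcal J+12k+n_\theta\{6+2\log(c^2+b\Lambda)\}.$$

*Proof.* Write $\eta=\eta_M$, $n=n_\theta$ and $B=c^2+b\Lambda$. Define $S$ for $c\theta^\top x_t$ as $S_r$ was defined for $r_t$. Then $S_r\le2+2S$.

Let $o_i$ be orthonormal eigenvectors of $M\Gamma_\theta M$ spanning the range of $M$, with decreasing eigenvalues $\lambda_i$. Put $p_i=|o_i^\top e_\omega|^2/T$. Then $\sum p_i=\eta$, $T\int p_i=1$ and $T\int p_iS\le c^2\lambda_i$. With $\pi_i=\min(1,i/k)$, define
$$f_1=S\sum_ip_i\pi_i^3,\qquad f_2=\sum_{i\le k}p_i\pi_i^{-1/2}.$$
We have $T\int f_2\le2k$. Also $\lambda_i\le\lambda_i(\Gamma_\theta)$ and $\min(c^2\lambda,\Lambda)\le B\lambda/(1+b\lambda)$, so
$$T\int f_1\le\sum_i\min(c^2\lambda_i,\Lambda)\le B\mu_\theta\le Bn .$$
Jensen's inequality gives $\sum(p_i/\eta)\pi_i^3\ge(1+f_2/\eta)^{-6}$, and this sum is also at least $k^{-3}$. Hence $\eta S\le f_1\min\{k^3,(1+f_2/\eta)^6\}$, and
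$$\log^+(\eta S_r)\le\log(2B)+f_1/B+6f_2+6\min(\log k,-\log\eta).$$

Let $E=\{\eta_{H_\theta}<1/2\}$. By (A1),
$$I:=T\int_E\log^+(\eta S_r)\le2n\log(2B)+n+12k+6\mathcal J .$$
Set $f=\eta_{H_\theta}S_r$ off $E$ and $f=1$ on $E$. By (A1) and (A3), $T\int\log f\ge-\mathcal D(M)-I-2n$. Jensen's inequality then gives $T\int f\ge T-\nu(M)-I-2n$. On the other hand, (A3) gives $T\int f\le T-n-G_\theta(c)+2n$. So $G_\theta(c)\le\nu(M)+I+3n$. ∎

### Proof of Theorem 2

Fix a small $\delta=\delta(\varepsilon)$, and take $a,b$ from Lemma 1. Constants in this proof may depend on $\delta$ and $\alpha$. For $j\ge0$, put
$$Y_j=C_*k(1+\delta)^j,\qquad \varrho_j^2=25a^2k+\log(6/\alpha)+j,\qquad c_j^2=Y_j/\varrho_j^2 .$$

Work on the event of Lemma 2 at level $\alpha/3$. For every $\theta$ with $\|F_\theta\|^2\le2\varrho_j^2$, Lemma 3 applies with $\Lambda=CY_j/k$. It gives
$$G_\theta(c_j)\le\hat\nu+6\mathcal J+12k+\ell_j(q+b\mu_\theta),\qquad \ell_j=C+2\log(Y_j/k).$$
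For large $C_*$, we have $c_j^2\ge21a^2\ell_j$ for all $j$. This also gives $\ell_jq\le\delta Y_j$. So the event $\mathcal G$ of Lemma 1 holds at index $j$ whenever
$$\hat\nu+6\mathcal J+12k\le(1-2\delta)Y_j .$$
The exceptional probabilities $e^{-\varrho_j^2}$ sum to less than $\alpha/3$. Taking the first such $j$, we obtain with probability at least $1-2\alpha/3$ that
$$Q\le\max\Big\{C_*k,\ \frac{1+\delta}{1-2\delta}(\hat\nu+6\mathcal J+12k)\Big\}.$$

The theorem is trivial if $T\le Ck$, because $R^2\le1$ and $\hat\nu\ge k\ge2$. Otherwise $\|M_Wu\|^2\ge(1-\delta)T$ with probability at least $1-\alpha/3$. Thus $TR^2\le(1+\varepsilon)\hat\nu+C(\mathcal J+k)$.

By (A1), $\mathcal J\le2k+2k\log k$. If $\mathcal D(M)\le T$, then also $\mathcal J\le\mathcal D(M)\le2\hat\nu$. If $\mathcal D(M)>T$, then $TR^2\le T\le2\hat\nu$. These bounds give (3). ∎

### Proof of Theorem 3

*Upper bound.* Pass to subsequences. If $K^2/T\to\infty$, there is nothing to prove. If $K^2/T$ is bounded, apply Theorem 2 and Proposition 1(b), noting that $k\log k=o(K^2)$.

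For IVX, $z_t=z_t^\circ-\rho_z^tz_0^\circ$, where $z_t^\circ$ is stationary and satisfies Assumption 1. Add $\rho_z^{t-1}$ to $W$. Then $R_z^2$ is at most the $R^2$ of this one regressor, which is $O_p(1/T)$, plus the partial $R^2$ of $z^\circ$. The same bounds apply to the latter.

*Lower bound.* Put $q=\min(K-1,\lfloor T^{2/3}\rfloor)$, and let $W$ span the polynomials of degree below $q$. By Proposition 1(c),
$$\nu(M_W)/q\to\infty,\qquad \nu(M_W)\ge(1-o(1))T(1-e^{-K^2/T}).$$
Theorem 1 supplies a stationary predictor $x_t^\circ$ whose partial $R^2$ is at least $(1-\varepsilon)\nu(M_W)/T$ with probability tending to one. The centered $R^2$ of $(W,x^\circ)$ is at least as large.

Replace the nonconstant polynomials by the stationary predictors $a_j\cos(j\vartheta t)+b_j\sin(j\vartheta t)$, $1\le j\le q$. The amplitudes are independent standard normal variables, independent of $u$. At $\vartheta=1$, the Wronskian at zero of these functions and the constant is a polynomial in the amplitudes. It is nonzero, since $a_j=1$, $b_j=i$ gives a Vandermonde determinant. Hence, almost surely as $\vartheta\downarrow0$, their span with the constant tends to the polynomials of degree at most $q$.

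The statistic $R^2$ is lower semicontinuous in the regressors, being a supremum of continuous functions. A small enough $\vartheta$ therefore gives the bound. Fill any remaining positions with independent white noise.

For IVX, the constant and the instruments of $t,\dots,t^q$ span $\rho_z^t$ and all polynomials of degree below $q$. Define the last predictor by $\Delta x_t=(1-\rho_zL)x_t^\circ$. Its instrument is $x_t^\circ-\rho_z^tx_0^\circ$. The limiting instrument space thus contains $(W,x^\circ)$, and the same argument applies. ∎

### Proof of Theorem 4: upper bound

We may assume that $T/K$ is large. By lower semicontinuity we may also assume all $|\rho_i|<1$. Each predictor is then a stationary process plus a multiple of $\rho_i^t$. Add these transients to $W$, so that $q\le K+1$. They contribute $O_p(K/T)$ to $R^2$. Theorem 2 and Proposition 1(a) bound the rest by $O_p(K^2/T)$.

For the bound involving $\kappa$, we show that
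$$G_\theta(c)\le(\log\kappa+C)\,n_\theta\quad\text{for all }\theta,c. \tag{A5}$$
Put $d=n_\theta/T$ and $\eta=\eta_{H_\theta}$. Since $G_\theta\le T$, we may assume $d\le1/4$. The spectral density of $c\theta^\top x_t$ lies between $S_0$ and $\kappa S_0$, where
$$S_0=c^2\sum_i\theta_i^2/|1-\rho_ie^{i\omega}|^2=S_++S_- .$$
The two parts collect the nonnegative and the negative roots. On $[0,\pi]$, $S_+$ decreases while $\omega^2S_+$ increases. The same holds for $S_-(\pi-\omega)$.

Let $\omega_0=2\pi d$ and $\Lambda=S_+(\omega_0)+S_-(\pi-\omega_0)$. Let $\bar\omega$ be the circular distance from $\omega$ to $\{0,\pi\}$. Then
$$S_r\le2\kappa(1+\Lambda)\max(1,\omega_0^2/\bar\omega^2),$$
and $S_r\ge\Lambda/4-1$ on a set of measure $2d$. The integral of $\eta$ over that set is at least $d$. Use $s-1-\log s\ge(s/2-1)_+$ and $\int\log S_r\ge0$ to get
$$\begin{aligned}\int\eta S_r&\ge1-d+\int\eta(S_r-1-\log S_r)-\int(1-\eta)\log S_r\\&\ge1-d+d(\Lambda/8-2)_+-d\log\{2\kappa(1+\Lambda)\}-8d\\&\ge1-d(\log\kappa+C).\end{aligned}$$
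With (A3), this proves (A5).

Apply Lemma 1 with $\delta=1/2$, $\ell=\log\kappa+C$, $c^2=21a^2\ell$ and $\varrho^2=25a^2k+\log(3/\alpha)$. By (A5), $\Theta=\mathbb R^K$. Hence $Q\le C_\alpha K\log(e\kappa)$ with probability $1-\alpha/3$. ∎

### Proof of Theorem 4: lower bound

If $\min(K,\log\kappa)$ is bounded, take i.i.d. predictors independent of $u$. Then $R^2$ has a beta law with median of order $K/T$. Otherwise put
$$d=\lfloor c_0\min(K,\log\kappa)\rfloor,\quad n=C_1d,\quad m=\lfloor K/n\rfloor-1,\quad \gamma=c_1K/T,\quad \rho=1-\gamma,\quad \varsigma=e^{-C_2d}.$$
We fix absolute constants in the order $\delta_1,\delta,C_1,C_2,c_1,c_0$, with $C_1$ an integer, and take $d$ large. In particular,
$$4\le m\le\gamma T,\qquad \gamma T/m\le2c_1C_1d,\qquad \gamma T\ge c_1d/c_0 .$$

Let $\xi_t$ be $m$-dimensional standard white noise independent of $u$, and put $\Xi_t=(u_t,\xi_t^\top)^\top$. For $i\le n$, set $s_i=i/(8n)$ and take the stationary solution of
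$$x_t^{(i)}=(\rho+\gamma s_i)x_{t-1}^{(i)}+\Xi_t+\varsigma\epsilon_t^{(i)},$$
where the $\epsilon^{(i)}$ are independent standard white noises. The remaining predictors are independent white noise. The innovation covariance has eigenvalues in $[\varsigma^2,n+\varsigma^2]$, so its condition number is at most $\kappa$ for small $c_0$.

Put $\zeta(z)=\gamma z/(1-\rho z)$. Apart from the $\varsigma$ term, $\gamma x_{t-1}^{(i)}$ is $\Xi$ passed through the filter $\zeta/(1-s_i\zeta)$.

*Step 1: a damping filter.* On $|z|=1$ we have $|\zeta|\le1$ and $2\rho\operatorname{Re}\zeta=(1+\rho)|\zeta|^2-\gamma$. For $p=1+\zeta+2\zeta^2-3\zeta^3$, this gives
$$|p|^2=1-\gamma-|\zeta|^2+O(\gamma^2+\gamma|\zeta|^2+|\zeta|^3).$$
So, for small $\delta_1$ and $\gamma$, the polynomial $g=p^d$ satisfies $|g|^2\le e^{-\gamma d/2}$ at the points of this curve with $|\zeta|\le\delta_1$. Also $g(1)=1$.

Treat the times $-T<t\le T$ as a circle. Hats denote unitary Fourier transforms at frequencies $\omega=\pi j/T$, and $\zeta_\omega=\zeta(e^{-i\omega})$. Note that $\sum_\omega|\zeta_\omega|^2\le C\gamma T$. Let $f^\circ$ have transform
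$$(1-g(\zeta_\omega))\,\hat u(\omega)\,1\{|\zeta_\omega|\le\delta_1\}.$$
Put $N=T\min(1,\gamma d)$. The multiplier is bounded by $\min(2,Cd|\zeta_\omega|)$, whose squares sum to at most $CN$. With inner products over $1\le t\le T$, it follows that
$$\mathbb E(2u^\top f^\circ-\|f^\circ\|^2)\ge N/C,\qquad \operatorname{Var}(2u^\top f^\circ-\|f^\circ\|^2)+\mathbb E\|f^\circ\|^2\le CN . \tag{A6}$$
We next approximate $f^\circ$ by a combination of the predictors.

*Step 2: cancelling the amplified band.* The set $\mathcal B=\{\omega:|\zeta_\omega|>\delta\}$ consists of order $\gamma T/\delta$ consecutive frequencies in $[-1,1]$. For functions analytic on $|\zeta|\le4$, let $\|\cdot\|_\circ$ be the root mean square on $|\zeta|=4$.

Fix $\omega\in\mathcal B$ with $\omega>0$. We build a Blaschke–Potapov product $\Psi(\zeta)$, starting from $I_m$. For each $\omega'\in\mathcal B\setminus\{\pm\omega\}$, multiply on the right by
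$$I-P'+\frac{4(\zeta-\zeta_{\omega'})}{16-\bar\zeta_{\omega'}\zeta}P',$$
where $P'$ projects on the adjoint of the current row $\hat\xi(\omega')^\top\Psi(\zeta_{\omega'})$. The result is contractive on the disc and independent of $\hat\xi(\omega)$. It satisfies $\hat\xi(\omega')^\top\Psi(\zeta_{\omega'})=0$ at all those frequencies.

Within $\mathcal B$ we have $|\zeta_\omega-\zeta_{\omega'}|\ge\delta^2|\omega-\omega'|/(2\gamma)$. Multiplying these bounds and using Stirling's formula gives $|\det\Psi(\zeta_\omega)|\ge e^{-C_\delta\gamma T}$. At least half the singular values of a contraction are at least $|\det|^{2/m}$. For small $c_1$, the row $v=\hat\xi(\omega)^\top\Psi(\zeta_\omega)$ therefore has $\mathbb E\|v\|^{-2}\le4e^d/m$. Define
$$\lambda_\omega(\zeta)=\frac{\zeta-\bar\zeta_\omega}{\zeta_\omega-\bar\zeta_\omega}\,\frac{\Psi(\zeta)v^*}{\|v\|^2},\qquad \lambda_{-\omega}(\zeta)=\overline{\lambda_\omega(\bar\zeta)} .$$
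Then $\hat\xi(\omega')^\top\lambda_\omega(\zeta_{\omega'})=1\{\omega'=\omega\}$ on $\mathcal B$. The function
$$\psi=-\sum_{\omega\ne0,\ |\zeta_\omega|>\delta_1}(1-g(\zeta_\omega))\,\zeta_\omega^{-d}\,\hat u(\omega)\,\lambda_\omega$$
has real Taylor coefficients. In this sum $|1-g(\zeta_\omega)|\le C^d|1-\zeta_\omega|\le C^d|\operatorname{Im}\zeta_\omega|$. The $\hat u(\omega)$ are orthonormal and independent of $\xi$. Hence $\mathbb E\|\psi\|_\circ^2\le C^d\gamma T/m\le C^d$, with $C$ independent of $\delta$.

Let $\phi=((1-g)/\zeta,\ \zeta^{d-1}\psi^\top)^\top$, so that $\mathbb E\|\phi\|_\circ^2\le C^d$. The circular filter $\zeta\phi^\top$ maps $\Xi$ to $f^\circ+e_1$, where $e_1$ has transform $\zeta_\omega^d\psi(\zeta_\omega)^\top\hat\xi(\omega)1\{\omega\notin\mathcal B\}$.

*Step 3: using the AR(1) roots.* Put $\pi(\zeta)=\prod_i(1-s_i\zeta)$ and expand $\pi\phi=\sum_jb_j\zeta^j$. Partial fractions give real vectors $a_i$ with
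$$\phi=\sum_{i=1}^n\frac{a_i}{1-s_i\zeta}+\frac1\pi\sum_{j\ge n}b_j\zeta^j . \tag{A7}$$
Since $|\pi|\le(3/2)^n$ on $|\zeta|=4$, we have $\sum_{j\ge n}\|b_j\|\le2(3/8)^n\|\phi\|_\circ$. Also $|\pi|\ge(7/8)^n$ on the unit disc.

For $j<n$, the $j$th Taylor coefficient of $\phi$ is $\sum_ia_is_i^j$. The Lagrange polynomials for the nodes $s_i$ are bounded by $(6e)^n$ on $|s|=1/4$. Cauchy–Schwarz therefore gives $\|a_i\|\le(6e)^n\|\phi\|_\circ$.

Take $f_t=\gamma\sum_ia_i^\top x_{t-1}^{(i)}$, which lies in the span of the predictors.

*Step 4: errors.* Call $e$ negligible if, on $1\le t\le T$,
$$\|e\|\le\exp(-d)\sqrt{\gamma T},\qquad |u^\top e|\le\exp(-d)\gamma T .$$
We use Markov's inequality a bounded number of times, each time bounding a quantity by $\exp(d)$ times its root mean square. The total failure probability is at most $C\exp(-2d)$.

Suppose $e$ is the circular filter $\zeta$ applied to $e'$. Then $\|e\|\le\|e'\|$. Moving the filter onto $u$ gives $|u^\top e|\le V\|e'\|$, where $\mathbb EV^2\le C\gamma T$. The difference $f-f^\circ$ has four parts.

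- *Leakage.* The term $e_1$ has the form just described. Since $\psi$ is independent of $\hat\xi$ outside $\mathcal B$, $\mathbb E\|e_1'\|^2\le C^d\delta^{2d-4}\gamma T$. It is negligible for small $\delta$.
- *The remainder in (A7).* It has the same form, with $\|e'\|\le2(3/7)^n\|\phi\|_\circ\|Y\|$. Here $Y$ is the $2T\times(m+1)$ matrix of $\zeta$-filtered inputs. Its independent Gaussian columns have covariance of norm at most one and trace at most $C\gamma T$, so its operator norm has $\mathbb E\|Y\|^2\le C(m+\gamma T)$. This part is negligible for large $C_1$.
- *Circular versus stationary filters.* The two use the same inputs after time $-T$. The matrix of their differences has mean squared Frobenius norm at most $CK\exp(-\gamma T)$. Its columns lie in the fixed $n$-dimensional span of the $(\rho+\gamma s_i)^t$, on which the projection of $u$ has mean square $n$. This part is negligible for small $c_0$.
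- *Added noise.* Given $\Xi$, its squared norm has mean at most $C\varsigma^2\gamma T\sum\|a_i\|^2$. Its inner product with $u$ has variance at most $\varsigma^2V'\sum\|a_i\|^2$, where $\mathbb EV'\le Cn\gamma T$. It is negligible for large $C_2$.

Since $\gamma T\le N$, (A6) and Chebyshev's inequality give $2u^\top f-\|f\|^2\ge N/C$ with probability at least $0.9$ for large $d$. The intercept accounts for a $\chi_1^2$ amount of fit, and $\|u\|^2\le2T$ with high probability. Thus $R^2\ge N/(CT)$ with probability above $1/2$. As $N/T=\min(1,c_1Kd/T)$, the proof is complete. ∎
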